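# Factoring the Discrete Wavelet Transform by Cancelling End Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Fossgaard's factorization of the one-dimensional discrete wavelet transform for real two-channel FIR filters $H,G$. The proof rests on one fact: $H(-z)G(z)$ has exactly one term of odd degree.

In the first part we factor an orthonormal transform of length $L$ into $L/2$ layers of rotations and shifts. This argument is classical in substance.

The second part contains the simplification. A biorthogonal transform of lengths $L,\tilde L$ is a product of $\lfloor (L+\tilde L)/2\rfloor$ shears and one factor that only rescales and re-indexes. One cancellation step proves this for all lengths, with no genericity assumption, polyphase matrix or division algorithm. For symmetric filters of odd lengths the shears pair up. The original statement omits the rescaling and prescribes the directions of the shears. We show that both points need correction, and we give the corrected form.

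## 1. Introduction

We prove Theorems 2.1 and 2.2 and Corollaries 2.1–2.3 of [F], with the corrections explained in Sections 2 and 3.3. No outside result on filter banks is used. The savings in dimensions 2 and 3 that [F] derives from these factorizations are not treated here.

### 1.1. Notation

A *filter* is a real Laurent polynomial $H=\sum_jH(j)z^j$. Its *span* $I(H)$ is the smallest integer interval containing its support. Its *length* is the number of integers in $I(H)$, and $\deg H=\max I(H)$. The transform of a sequence $x$ interlaces the two channels:

$$\Theta(H,G)x(2k)=\sum_jH(j)\,x(j+2k),\qquad \Theta(H,G)x(2k+1)=\sum_jG(j)\,x(j+2k).$$

We use four kinds of factors.

- The *shift* is $S(k)x(j)=x(j-k)$.
- The *rotation layer* $F(\theta)$ applies $\begin{pmatrix}\cos\theta&-\sin\theta\\ \sin\theta&\cos\theta\end{pmatrix}$ to every pair $(x(2k),x(2k+1))$.
- The *shear* $E_{i,r}(\alpha)$, with odd *offset* $r$, adds $\alpha x(j+r)$ to $x(j)$ for every $j\equiv i\pmod 2$. It applies the elementary matrix $\hat M_m(-\alpha)\in SL_m(\mathbf R)$ of [F], or its transpose, once per pair of samples, where $m=|r|+1$.
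- A *monomial operator* is $\Theta(az^p,bz^q)$ with $ab\ne0$ and $p+q$ odd. It shifts and rescales the even and the odd samples separately. If $a=b=1$ we call it a *re-indexing*.

All these operators commute with $S(2)$. Our identities therefore hold on $\mathbf R^n$, viewed as the $n$-periodic sequences, for every even $n$. The definitions give at once

$$
\begin{aligned}
F(\theta)\,\Theta(H,G)&=\Theta(H\cos\theta-G\sin\theta,\;H\sin\theta+G\cos\theta),\\
E_{0,2k+1}(\alpha)\,\Theta(H,G)&=\Theta(H+\alpha z^{2k}G,\;G),\\
E_{1,2k-1}(\alpha)\,\Theta(H,G)&=\Theta(H,\;G+\alpha z^{2k}H),\\
S(-1)\,\Theta(H,G)&=\Theta(G,\;z^2H).
\end{aligned}\tag{1}
$$

### 1.2. The idea

The odd part of $H(-z)G(z)$ is the determinant

$$\Delta(H,G)=\tfrac12\bigl(H(-z)G(z)-H(z)G(-z)\bigr).$$

It is alternating, and it is bilinear over Laurent polynomials in $z^2$. So the rotations and shears in (1) leave it unchanged. Call $(H,G)$ *admissible* if $\Delta(H,G)=cz^d$ with $c\neq0$.

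A biorthogonal analysis pair is defined by

$$\sum_jH(j)\tilde H(j+2k)=\delta_{k,0},\qquad G(j)=(-1)^{j+1}\tilde H(2N+1-j).\tag{2}$$

By the second relation, the sum in the first is the coefficient of $z^{2N+1-2k}$ in $H(-z)G(z)$. Hence $\Delta(H,G)=z^{2N+1}$, and the pair is admissible.

The span of $H(-z)G(z)$ is $I(H)+I(G)$, and its end coefficients are nonzero. So for an admissible pair,

$$\textit{each endpoint of } I(H)+I(G) \textit{ is either even or equal to } d.\tag{3}$$

At an even endpoint, an even shift lines up the ends of the two filters, so that one can cancel the other.

## 2. Factorization into rotations

Let $L\ge2$ be even. Let $H$ be supported in $[0,L-1]$ and *orthonormal*, meaning $\sum_jH(j)H(j+2k)=\delta_{k,0}$. Its highpass filter is

$$H^*(j)=(-1)^{j+L/2}H(L-1-j).$$

The other choices allowed in [F] only change the sign or the delay of the highpass output. The map $*$ is linear, and $H^{**}=-H$. By the computation following (2), orthonormality is equivalent to $\Delta(H,H^*)=(-1)^{L/2+1}z^{L-1}$.

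**The step.** Suppose $L\ge4$. Since $H^{**}=-H$, rotating the pair $(H,H^*)$ gives a pair $(K,K^*)$. The filter $K$ is orthonormal because $\Delta$ is unchanged.

Choose the angle that cancels the top coefficient in the first filter, so that $\deg K<\deg K^*\le L-1$. If $\deg K=L-2$, then $I(K)+I(K^*)$ has the odd endpoint $2L-3\ne L-1$, contrary to (3). So $K$ is supported in $[0,L-3]$.

Then $H'=z^{-2}K^*$ is also orthonormal and supported in $[0,L-3]$. Its highpass filter for the length $L-2$ is $-K^{**}=K$. By (1), for some $\theta$,

$$\Theta(H,H^*)=F(\theta)\,S(-1)\,\Theta(H',K).\tag{4}$$

**Theorem 1.** *Let $L\geq 2$ be even, and let $H$ be orthonormal and supported in $[0,L-1]$. There are angles $\theta_1,\dots,\theta_{L/2}$ such that*

$$\Theta(H,H^*)=F(\theta_{L/2})\,S(-1)\,F(\theta_{L/2-1})\cdots S(-1)\,F(\theta_1).$$

*Proof.* If $L=2$, then $H=\cos\theta-z\sin\theta$ for some $\theta$, and $\Theta(H,H^*)=F(\theta)$. For larger $L$, use (4) and induction. ∎

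Put $W_k=S(k-1)F(\theta_k)S(1-k)$. The product becomes $S(1-L/2)W_{L/2}\cdots W_1$. This is Theorem 2.1 of [F], with each layer positioned relative to the input as in the filtering diagram there.

The parameter in [F] is $\alpha_k=\tan\theta_k$, and the value $\infty$ must be allowed. Indeed, for $L=4$ we have $(H(1),H(2))=\cos\theta_1\,(\cos\theta_2,-\sin\theta_2)$, so $H=(1+z^3)/\sqrt2$ forces $\cos\theta_1=0$.

Each rotation is a signed swap or a scalar times $\begin{pmatrix}1&-\alpha\\ \alpha&1\end{pmatrix}$. Collecting the scalars into one gives the following bounds.

| Cost for $n$ points | Factored | Direct |
|---|---|---|
| Multiplications | $(L/2+1)n$ | $Ln$ |
| Additions | $Ln/2$ | $(L-1)n$ |

**Remark.** Theorem 1 is the lattice factorization of Vaidyanathan and Hoang [VH]. The step above is their order reduction, expressed through (3). We claim no gain over their proof for this case taken alone.

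## 3. Factorization into shears

### 3.1. The general case

Let $(H,G)$ be admissible, with lengths $L,\tilde L$ of any parities. Define

$$\nu(H,G)=\text{the number of even integers in } I(H)+I(G).$$

This interval contains $L+\tilde L-1$ integers, so $\nu\le\lfloor(L+\tilde L)/2\rfloor$.

**The step.** Suppose an endpoint of $I(H)+I(G)$ is even. Let $A$ be the longer filter, or either one in case of a tie, and let $B$ be the other.

At that end the exponents of $A$ and $B$ have the same parity, so some $z^{2k}B$ shares that end with $A$. Since $B$ is no longer than $A$, we have $I(z^{2k}B)\subset I(A)$. Replace $A$ by

$$A-\alpha z^{2k}B,$$

with $\alpha$ chosen to cancel the shared end coefficient.

As $\Delta$ is unchanged, the new pair is admissible. The interval $I(H)+I(G)$ has lost its even endpoint and gained nothing, so $\nu$ has dropped. By (1), the old transform is a shear times the new one.

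**Theorem 2.** *Let $(H,G)$ be an admissible pair, for instance any biorthogonal pair (2), with lengths $L,\tilde L$. Put $J=\lfloor(L+\tilde L)/2\rfloor$. There are shears $E_1,\dots,E_J$, some possibly the identity, and a monomial operator $M$ such that*

$$\Theta(H,G)=E_J\cdots E_1\,M.$$

*Proof.* Repeat the step while there is an even endpoint. This happens at most $\nu\le J$ times. After that, both endpoints equal $d$ by (3). So both filters are monomials, and their exponents have the odd sum $d$. ∎

The number $J$ is the one found in [F] in each of its odd-odd, even-odd and even-even cases. The special last layer used there for even-even filters is not needed.

### 3.2. The symmetric odd-odd case

Let $(H,G)$ be admissible, with symmetric filters of odd lengths. Reflection about the sum of their centres preserves parity and preserves the support of $H(-z)G(z)$. It therefore fixes $d$, so the sum of the centres is odd. After re-indexing the input and the output, we may take the centres to be $0$ and $1$.

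A *symmetric shear* is $\tilde E_{i,r}(\alpha)=E_{i,r}(\alpha)E_{i,-r}(\alpha)$. It adds $\alpha\,(x(j-r)+x(j+r))$ to $x(j)$ for $j\equiv i\pmod 2$.

**The step.** Write $I(H)=[-p,p]$ and $I(G)=[1-q,1+q]$, and suppose $p+q>0$. The endpoints $1\pm(p+q)$ are distinct and have the same parity, so both are even by (3). Thus $r=|p-q|$ is odd. Replace

$$H\ \text{ by }\ H-\alpha\,(z^{r}+z^{-r})\,z^{-1}G\quad\text{if }p>q,$$

$$G\ \text{ by }\ G-\alpha\,(z^{r}+z^{-r})\,zH\quad\text{if }q>p.$$

The polynomial multiplying $\alpha$ is symmetric and has the same span as the filter being changed. So one choice of $\alpha$ cancels both ends and keeps the symmetry. The pair stays admissible, and $\nu$ drops by at least $2$. By (1), the factor removed is a symmetric shear.

**Corollary 1.** *Let $(H,G)$ be admissible, with $H$ symmetric about $0$ and $G$ symmetric about $1$, of lengths $L,\tilde L$. Put $J'=\lfloor(L+\tilde L)/4\rfloor$. There are symmetric shears $\tilde E_j$, some possibly the identity, and a diagonal operator $D=\Theta(a,bz)$ such that*

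$$\Theta(H,G)=\tilde E_{J'}\cdots\tilde E_1\,D.$$

*Proof.* After at most $\lfloor\nu/2\rfloor\le J'$ steps we reach $p=q=0$. ∎

Up to a shift, the case $r=1$ is the layer $\tilde F_3^{-t}$ of [F]. Wider layers are admitted in the discussion following Corollary 2.1 there, and they are necessary. For $H=1$ and $G=z^{-2}+z+z^4$ we have $J'=2$, but two layers with $r=1$ give filters of length at most $5$.

Theorem 2 and Corollary 1 give the following bounds.

| Cost for $n$ points | General | Symmetric odd-odd | Direct |
|---|---|---|---|
| Multiplications | $Jn/2+n$ | $J'n/2+n$ | $(L+\tilde L)n/2$ |
| Additions | $Jn/2$ | $J'n$ | $(L+\tilde L-2)n/2$ |

The term $n$ pays for the rescaling, which [F] leaves out in the odd-odd and even-odd cases. For long filters the total cost tends to $1/2$ of the direct cost in general, and to $3/8$ in the symmetric case.

### 3.3. The form of the factors

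The proofs of the factorizations are now complete. This subsection relates them to the printed Theorem 2.2 of [F]. That statement has no rescaling, and its layers alternate between lower and upper triangular matrices. In our notation, the signs of the offsets alternate.

Monomial operators form a group. For $M=\Theta(az^p,bz^q)$, direct substitution gives

$$M^{-1}E_{0,1}(\alpha)M=E_{p,\,q-p}(\alpha b/a),\qquad M^{-1}E_{1,-1}(\alpha)M=E_{q,\,p-q}(\alpha a/b).\tag{5}$$

So conjugation by a monomial operator takes shears to shears. In particular, the factor $M$ in Theorem 2 may be moved to the left, where [F] places its final shift. We also obtain the alternating form, using only $2\times2$ matrices.

**Corollary 2.** *Under the hypotheses of Theorem 2,*

$$\Theta(H,G)=D\,P_JA_JP_{J-1}\cdots P_1A_1P_0,$$

*where $D$ is diagonal, the $P_j$ are re-indexings, and $A_j$ is $E_{1,-1}(\alpha_j)$ for odd $j$ and $E_{0,1}(\alpha_j)$ for even $j$.*

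*Proof.* Move $M$ to the left and write it as a diagonal operator times a re-indexing. By (5) with $a=b=1$, every shear is conjugate by a re-indexing to either of the two types. ∎

These two types are $\hat F_2^{-t}(\alpha)$ and $\hat F_2^{-1}(\alpha)$ in [F]. Corollary 2 differs from the printed statement in having the factor $D$, and in letting the even and odd samples be shifted separately. The next result shows that neither change can be dropped, and that $J$ cannot be lowered in general.

**Proposition.** *Let $J\ge2$, and let $h,g_0,\dots,g_{J-1}$ be real and algebraically independent over $\mathbf Q$. The pair*

$$H=h,\qquad G=h^{-1}z+\sum_{k=0}^{J-1}g_kz^{2k}$$

*is biorthogonal, with odd lengths $1$ and $2J-1$. Suppose $\Theta(H,G)=E_s\cdots E_1M$ with shears $E_j$ and a monomial operator $M$. Then $s\ge J$. If $s=J$, then $M=\Theta(h,h^{-1}z)$ and the offsets are $-1,1,3,\dots,2J-3$ in some order.*

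*Proof.* We have $\Delta(H,G)=z$, which is (2) with $N=0$. Write $M=\Theta(az^p,bz^q)$. Invariance of $\Delta$ gives $ab=\pm1$. The filter coefficients of the product are therefore integer Laurent polynomials in $a$ and the shear parameters $\alpha_1,\dots,\alpha_s$. Comparing transcendence degrees gives $s+1\ge J+1$.

If $s=J$, these parameters are algebraically independent. So each coefficient that vanishes in $(H,G)$ vanishes for all values of the parameters. Setting every $\alpha_j=0$ gives $p=0$ and $q=1$. Keeping only one $\alpha_j$ nonzero shows that $E_j$ cannot alter the first filter, so $E_j=E_{1,r_j}(\alpha_j)$. Then $H=a$ and $G=bz+a\sum_j\alpha_jz^{r_j+1}$, which gives the claim. ∎

Ordinary shifts between the layers can be moved into $M$ without changing any offset. So for $J\ge4$ this pair has no alternating factorization with $J$ shears and only ordinary shifts between them.

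The discussion in [F] takes dual filters to have a common centre, which (2) does not imply. While the spans remain centred at $0$ and $1$, the step of Section 3.2 works without symmetry, using a separate coefficient for each end. It then gives offsets $r,-r$, which is the alternating ladder of [F].

## 4. Comparing the proofs

The ingredients are known. The single odd term is the usual half-band condition, which Nguyen and Vaidyanathan [NV] used to restrict the lengths of symmetric filters. Adding an even multiple of one filter to the other is the lifting step of Vetterli and Herley [VeH] and Sweldens [S]. Factorization into symmetric lifting steps is due to [DS] in examples and [BW] in general, and the growth of the spans under such steps is computed in [B2].

The proof in [F] reduces $H$ and $\tilde H$ together by dual maps. It treats the parity classes separately and needs further provisions for vanishing coefficients.

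The standard proof is that of Daubechies and Sweldens [DS]. It passes to the polyphase matrix, runs the Euclidean algorithm on the two components of one filter, and recovers the other filter by a separate lifting theorem. Its operation count refers to the generic run of the algorithm. The bound $J$ does not come automatically with that method. One Euclidean factorization of the 5/3 pair uses five shears [B1, equation (18)], whereas $J=4$.

Closest to Section 3.1 is Brislawn's method [B1]. It performs Gaussian elimination on the polyphase matrix, using polynomial division and removal of common factors, in order to obtain causal factorizations.

What we add is to cancel one coefficient of the filters themselves, at an end selected by (3), and to measure progress by $\nu$. The same few lines then give existence, termination and the worst-case count for every admissible pair. We do not know of an earlier proof along these lines.
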